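\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand*{\R}{{\mathbb R}}
\newcommand*{\F}{{\mathbb F}}
\newcommand*{\one}{{\mathbf 1}}

\begin{document}
\begin{frontmatter}

\title{Switching Mirror Descent and Synchronized AIMD on Arbitrary Networks: Generic Limit Cycles and a Sharp Utility Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With logarithmic utilities, the entropy prox-function and infinitesimal productive steps, switching mirror descent for network utility maximization becomes the synchronized, delay-free additive-increase multiplicative-decrease (AIMD) rule. On one link this rule converges to a periodic regime. With several bottlenecks it can oscillate aperiodically. We prove that such behavior is exceptional for every routing matrix. For any fixed decrease factors and almost all increase rates and capacities, every trajectory splits in bounded time into non-interacting groups of users, and each group converges exponentially to one of finitely many cycles. The same holds for any fixed increase rates and almost all per-link decrease factors and capacities. We also prove a dimension-free utility bound that needs no genericity. If the decrease factors depend only on the link and are at least $\beta$, then in the long run the weighted geometric mean of the throughputs is at least $(1+\beta)/2$ times the optimum. A single link attains this bound.
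\end{abstract}

\end{frontmatter}

\section{Introduction}

A rule for sharing bandwidth in a large network should use only local information, avoid overloads, and keep its quality as the network grows. Since \cite{kelly}, quality has been measured by the total utility of the users, which leads to the network utility maximization (NUM) problem.

\cite{ivanova} applied to NUM the switching scheme of \cite{polyak}; see also \cite{bayandina}. The scheme follows the gradient of the utility while the constraints nearly hold, and otherwise steps against one violated constraint. Its iteration bound does not involve the number of links. In the entropy geometry the scheme takes a familiar form: all rates grow linearly, and the users of a saturated link cut their rates by a fixed factor. This is the AIMD rule behind TCP congestion avoidance. In a running network the factor is a constant such as $1/2$ and the method never stops. We therefore ask two questions. What does the method converge to on a network with many bottlenecks? How good is the resulting allocation?

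For one link the answers go back to \cite{chiu}; see \cite{shorten} for a treatment by nonnegative matrices. For general networks, the relation between AIMD and NUM is usually derived for smoothed dynamics or rare feedback \citep{kelly, vojnovic, edmonds}. \cite{baccelli} kept the finite jumps and described the process as a billiard with one face per link. They found both periodic and nonperiodic regimes, with a very sensitive dependence on the parameters. \cite{kellett} studied fairness and convergence for several bottlenecks in a matrix model. The main difficulty is that the trajectory itself selects the order in which links saturate. To our knowledge, it was not known whether this order typically becomes periodic in a general network.

Our main result, Theorem~\ref{th_main}, shows that it does, within each group of interacting users. It concerns the synchronized model without delays, and it holds for every routing matrix, every initial point and every way of breaking ties. It requires generic capacities, together with either generic increase rates or generic per-link decrease factors. Theorem~\ref{th_utility} and its corollary answer the second question for all parameter values, provided that the users of a link apply the same factor when it saturates. With halving, the long-run weighted geometric mean of the throughputs is at least $3/4$ of the optimum on every network, as it is on a single link.

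The plan of the periodicity proof is to combine contraction, a subexponential count of switching sequences and a measure estimate. We take this plan from \cite{chazelle}, who proved typical periodicity of irreducible Markov influence systems by shifting the switching hyperplanes while the maps stay fixed. Related results in dimensions one and two are due to \cite{nogueira} and \cite{bruin}. Contraction alone is not enough, since piecewise affine contractions can have positive entropy \citep{kruglikov}. AIMD raises two further obstacles. First, a capacity moves the maps and the hyperplanes together, and the two effects could cancel. We exclude this by analytic continuation from a network with one very heavy user or one very gentle link. Second, contraction can fail when a link stays unsaturated for a long time. We treat this by induction on the links, using Kronecker's theorem.

\section{Problem Statement}

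A network has $n$ users, $m$ links, a routing matrix $C\in\{0,1\}^{m\times n}$ without zero rows or columns, and capacities $b\in(0,\infty)^m$. Let $S_j=\{i: C_{ji}=1\}$ be the set of users of link $j$. User $i$ has a weight $w_i>0$. We write $w(S)=\sum_{i\in S}w_i$ and $W=\sum_i w_i$. The problem is
\begin{equation}\label{num}
\max_{x\in X}\Big\{U(x)=\sum_{i=1}^n w_i\ln x_i\Big\},
\end{equation}
where $X=\{x\in\R^n_+: Cx\le b\}$. Its solution $x^*$ is the proportionally fair allocation. For prices $\lambda\in\R^m_+$, the dual function is
$$
D(\lambda)=\langle\lambda,b\rangle-W+\sum_{i=1}^n w_i\ln\frac{w_i}{(C^T\lambda)_i}\ \ge\ U(x^*).
$$

A nonempty set $L$ of links defines a \emph{subnetwork} with users $S_L=\bigcup_{j\in L}S_j$. It is \emph{connected} if any two of its links are joined by a chain in $L$ whose consecutive links share a user.

\section{Entropic Mirror Descent for Many Constraints}

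\subsection{The algorithm}

Take the prox-function $\sum_i(x_i\ln x_i-x_i)$. A non-productive step of size $h$ for link $j$ multiplies the rates in $S_j$ by $e^{-h}$. Infinitesimal productive steps give the flow $\dot x_i=x_i\,\partial U/\partial x_i=w_i$, which we follow until a link saturates. Thus the weights are the increase rates, and we obtain Algorithm~\ref{alg}.

We allow the decrease factor $\beta_{ij}$ to depend on both the user and the link. Mirror descent corresponds to \emph{per-link} factors $\beta_{ij}=\beta_j$.

\begin{algorithm}
\caption{Switching mirror descent (AIMD)}
\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in X$, factors $\beta_{ij}\in(0,1)$ for $i\in S_j$, $t_0=0$
\For{$s=1,2,\ldots$}
\State $h_s=\min_j\,(b_j-(Cx^{s-1})_j)/w(S_j)$
\State let $j_s$ be any link attaining the minimum
\State $y^s=x^{s-1}+h_sw$, \ $t_s=t_{s-1}+h_s$
\State $x^s_i=\beta_{ij_s}y^s_i$ for $i\in S_{j_s}$, \ $x^s_i=y^s_i$ otherwise
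\EndFor
\Ensure $x(t)=x^s+(t-t_s)w$ for $t_s\le t<t_{s+1}$
\end{algorithmic}
\end{algorithm}

A \emph{run} is a finite or infinite execution of the algorithm. Link $j_s$ \emph{fires} at time $t_s$, and $j_1j_2\ldots$ is the \emph{word} of the run. A step is a \emph{tie} if several links attain the minimum. Runs stay in $X$, and a segment of a run is a run. A limit of runs with the same word is also a run, even when the parameters vary and converge to admissible values.

We have $h_s\le\max_j b_j/w(S_j)$. Each firing decreases $\|x\|_1$ by at least $d_0=(1-\max\beta_{ij})\min_j b_j$, so
\begin{equation}\label{time}
W(t_{s+K}-t_s)\ge Kd_0-\max_{x\in X}\|x\|_1 .
\end{equation}
In particular, $t_s\to\infty$.

\subsection{Utility and prices}

In this subsection the factors are per-link, and $\beta=\min_j\beta_j$. Let $N_j$ be the number of firings of link $j$ in $[0,T]$. Define the throughputs and the prices by
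$$
\bar x=\frac1T\int_0^T x(t)\,dt,\qquad
\lambda_j=\frac{2(1-\beta_j)}{1+\beta_j}\cdot\frac{N_j}{T}.
$$
The first inequality below is a pathwise form of the fact that evenly spaced losses minimize the throughput of an AIMD flow \citep{altman}.

\begin{thm}\label{th_utility}
For per-link factors, every infinite run, every $T>0$ and every user $i$,
\begin{equation}\label{prices}
\begin{gathered}
\frac{w_i}{\bar x_i}\le (C^T\lambda)_i+\frac2T,\\
\langle\lambda,b\rangle\le\frac{2}{1+\beta}\Big(W+\frac{\|x^0\|_1}{T}\Big).
\end{gathered}
\end{equation}
\end{thm}

\begin{pf}
1) Let $z(t)$ start at zero, grow with slope $w_i$, and be multiplied by the same factors at the same times as $x_i$. Then $z\le x_i$. Fix $r>0$. Between firings, $(z-r)^2$ has derivative $2w_i(z-r)$. When a link $j$ of user $i$ fires, it changes by
$$
2r(1-\beta_j)z-(1-\beta_j^2)z^2\le r^2\,\frac{1-\beta_j}{1+\beta_j}.
$$
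Therefore
$$
0\le (z(T)-r)^2\le r^2+2w_iT(\bar x_i-r)+\tfrac12r^2T(C^T\lambda)_i .
$$
Taking $r=2\bar x_i$ gives the first inequality.

2) A firing of link $j$ decreases $\|x\|_1$ by exactly $(1-\beta_j)b_j$. Hence $\sum_j(1-\beta_j)b_jN_j\le\|x^0\|_1+WT$, which gives the second inequality.
\end{pf}

\begin{cor}\label{cor_utility}
Under the same assumptions,
\begin{equation}\label{gap}
\frac{U(x^*)-U(\bar x)}{W}\le\ln\Big(\frac{2}{1+\beta}+\frac{2\|x^0\|_1+2\|x^*\|_1}{WT}\Big).
\end{equation}
The prices $\hat\lambda=W\lambda/\langle\lambda,b\rangle$ satisfy
$$
\limsup_{T\to\infty}\,\big(D(\hat\lambda)-U(\bar x)\big)\le W\ln\frac2{1+\beta}.
$$
The constant $2/(1+\beta)$ cannot be decreased.
\end{cor}

\begin{pf}
Since $Cx^*\le b$, Theorem~\ref{th_utility} gives
$$
\sum_iw_ix_i^*/\bar x_i\le\langle\lambda,b\rangle+2\|x^*\|_1/T,
$$
and \eqref{gap} follows from Jensen's inequality. Next,
$$
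D(\hat\lambda)-U(\bar x)=\sum_iw_i\ln\frac{w_i}{\bar x_i(C^T\lambda)_i}+W\ln\frac{\langle\lambda,b\rangle}{W}.
$$
Here $\bar x_i(C^T\lambda)_i\ge w_i-2\bar x_i/T$ and $\bar x_i$ is bounded, which proves the second claim.

On a single link, each firing multiplies all differences $x_i/w_i-x_{i'}/w_{i'}$ by $\beta$, and between firings the load grows linearly from $\beta b_1$ to $b_1$. So $\bar x\to\frac{1+\beta}2x^*$, where $x^*=b_1w/W$.
\end{pf}

For example, take $x^0=0$, $\varepsilon\in(0,1)$, $\beta_j=(1-\varepsilon)/(1+\varepsilon)$ and $T=2\|x^*\|_1/(\varepsilon W)$. Then $\bar x$ is feasible and $U(x^*)-U(\bar x)\le2\varepsilon W$. The number of firings is at most $2\|x^*\|_1/(\varepsilon^2\min_jb_j)$, and the feasible set need not be shifted away from zero. Accelerated methods for \eqref{num} have a better dependence on $\varepsilon$ \citep{criado}. The interest of \eqref{gap} is that it applies to AIMD itself, with any step size.

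\section{Limit cycles}

We treat two families of parameters together.
\begin{itemize}
\item[(A)] The factors $\beta_{ij}$ are arbitrary and fixed, and $q=w$ varies in $Q=(0,\infty)^n$.
\item[(B)] The weights are arbitrary and fixed, the factors are per-link, and $q=(\beta_1,\ldots,\beta_m)$ varies in $Q=(0,1)^m$.
\end{itemize}
In both cases the parameter is $p=(q,b)\in P=Q\times(0,\infty)^m$. Case (A) includes halving, and case (B) includes equal weights.

Let $\F$ be the countable subfield of $\R$ generated by the fixed parameters. We call $p$ \emph{generic} if its coordinates are algebraically independent over $\F$. Lebesgue almost every $p$ is generic. The letter $A$ denotes constants that do not depend on the run or the word, and its value may change from line to line. In Sections~\ref{sec_phase}--\ref{sec_count} the network is connected.

\subsection{Phase variables}\label{sec_phase}

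Define the \emph{phases} $\phi^s_i=t_s-x_i^s/w_i$, and put
$$
c_j=\frac{b_j}{w(S_j)},\quad \pi_{ji}=\frac{C_{ji}w_i}{w(S_j)},\quad
\tau_j(\phi)=c_j+\langle\pi_j,\phi\rangle .
$$
Then $\tau_j(\phi^{s-1})$ is the time at which link $j$ would saturate if no link fired. Hence $j_s$ minimizes $\tau_j(\phi^{s-1})$, the minimum is $t_s$, and $\phi^s=F_{j_s}(\phi^{s-1})$, where
$$
F_j(\phi)_i=\begin{cases}\beta_{ij}\phi_i+(1-\beta_{ij})\tau_j(\phi),& i\in S_j,\\ \phi_i,& i\notin S_j.\end{cases}
$$
We have $F_j(\phi)=M_j\phi+v_j$. The matrix $M_j$ is stochastic and does not depend on $b$, and $v_j$ is proportional to $c_j$.

For any word $\sigma=j_1\ldots j_N$, whether or not it comes from a run, put $F_\sigma=F_{j_N}\circ\dots\circ F_{j_1}$ and $M_\sigma=M_{j_N}\cdots M_{j_1}$. Then $F_\sigma(\phi)=M_\sigma\phi+F_\sigma(0)$ and
\begin{equation}\label{series}
F_\sigma(0)=\sum_{s=1}^NM_{j_N}\cdots M_{j_{s+1}}v_{j_s}.
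\end{equation}

The maps $F_j$ commute with adding multiples of $\one$, and the differences $\tau_j-\tau_k$ ignore such shifts. We therefore use the quotient $E=\mathbb C^n/\mathbb C\one$ with the norm $\|\phi\|=\min_a\|\phi-a\one\|_\infty$. The phases of all runs are bounded in $E$, locally uniformly in $p$.

A word is \emph{$K$-regular} if any $K$ consecutive letters of it contain all the links. A run is $K$-regular if its word is.

\begin{lem}\label{lem_contr}
For every $K$ and $p_0\in P$ there are $A$, $\theta\in(0,1)$ and a complex ball around $p_0$ on which
$$
\|M_\sigma\|\le A\theta^{|\sigma|},\qquad \|F_\sigma(0)\|\le A
$$
for all $K$-regular $\sigma$. The norms are taken in $E$.
\end{lem}

\begin{pf}
Let $p=p_0$, and follow the support of a basis vector $e_a$ as the matrices are applied. The support never shrinks, and $M_j$ adds all of $S_j$ to it whenever it meets $S_j$. By connectedness, it grows in every $K$ steps until it is full. So column $a$ of $M_\sigma$ is positive when $|\sigma|=nK$.

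A stochastic matrix with a column whose entries are at least $\delta$ has norm at most $1-\delta$ on $E$. There are finitely many words of length $nK$, and $M_j\one=\one$ also holds for complex parameters. Thus the norms of these products stay below a constant less than one on a ball around $p_0$. This gives the first bound, and \eqref{series} gives the second.
\end{pf}

\subsection{Transversality}

For links $j\ne k$ define
$$
f^{jk}_\sigma(p)=\tau_j(F_\sigma(0))-\tau_k(F_\sigma(0)).
$$
After a long regular word $\sigma$, this function approximates the difference between the saturation times of $j$ and $k$. We show that it cannot be small for all parameters at once.

\begin{lem}\label{lem_trans}
For every $K$ and $j\ne k$ there is a generic $p^*\in P$ such that $|f_\sigma^{jk}(p^*)|\ge1$ for all $K$-regular $\sigma$.
\end{lem}

\begin{pf}
1) For fixed $q$, the function $f^{jk}_\sigma$ is a linear form in $c_1,\ldots,c_m$. By \eqref{series} and Lemma~\ref{lem_contr}, its coefficients are bounded uniformly in $\sigma$. Let $g_\sigma(q)$ be the coefficient of $c_j$. It suffices to find, possibly after exchanging $j$ and $k$, a nonempty open set of $q$ on which $\inf_\sigma g_\sigma(q)>0$. Indeed, we can then choose $q$ in this set and all $b_l$, $l\ne j$, algebraically independent, and finally choose $b_j$ large and transcendental over them.

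In the rest of the proof we put $c_j=1$ and $c_l=0$ for $l\ne j$, and we apply the letters of $\sigma$ to $\phi=0$. At the end,
$$
g_\sigma=1+\langle\pi_j-\pi_k,\phi\rangle .
$$

2) \emph{Case (A).} If $S_j=S_k$, then $g_\sigma=1$. Otherwise we may assume that there is a user $a\in S_k\setminus S_j$. Let $w_a\to\infty$ with the other weights fixed. Then $\pi_l\to e_a$ if $a\in S_l$, and the other vectors $\pi_l$ do not change. Denote the limit of $\pi=(\pi_l)_l$ by $\pi^\infty$.

At $\pi^\infty$ the vector $\phi$ stays nonnegative, and $\phi_a$ stays zero because $a\notin S_j$. As $\pi_k=e_a$, we get $g_\sigma\ge1$.

The support argument of Lemma~\ref{lem_contr} remains valid at $\pi^\infty$ for this column $a$, since the support always contains $a$. So $\|M_\sigma\|\le A\theta^{|\sigma|}$ for all $\pi$ near $\pi^\infty$. In \eqref{series}, the terms with $N-s>R$ then have total norm $O(\theta^R)$. For fixed $R$, the other terms belong to a finite family of continuous functions of $\pi$. Hence the functions $g_\sigma$ are equicontinuous at $\pi^\infty$, and $\inf_\sigma g_\sigma\ge1/2$ on a nonempty open set of weights.

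3) \emph{Case (B).} Let $\beta_l\in(1/3,2/3)$ for $l\ne j$, and let $\beta_j=1-\eta$ with $\eta$ small. Split the users into groups $I_\nu$: the user sets of the components of the network without $j$, and a singleton for each user of $j$ alone. Every group meets $S_j$, so
$$
\mu=\min_\nu w(I_\nu\cap S_j)/w(I_\nu)\in(0,1].
$$
Write $\phi=\Phi+\psi$, where $\Phi$ equals the $w$-weighted mean of $\phi$ on each group. Put
$$
z=\tau_j(\phi)\one-\phi,\qquad Z=\tau_j(\Phi)\one-\Phi .
$$
Then $\langle\pi_j,z\rangle=1$ and $\|z-Z\|_\infty\le2\|\psi\|_\infty$. We claim that, for small enough $\eta$, at every step
\begin{equation}\label{boot}
\|\psi\|_\infty\le\mu/8,\qquad \min_i Z_i\ge3\mu/4 .
\end{equation}
These bounds imply $z\ge(\mu/2)\one$, and so $g_\sigma=\langle\pi_k,z\rangle\ge\mu/2$, as required. Initially $\psi=0$ and $Z=\one$. Suppose that \eqref{boot} has held so far.

A letter $l\ne j$ preserves $\Phi$, because its factor is the same for all users of $l$, and it replaces $\psi$ by $M_l\psi$. Apply the support argument inside each group. It shows that the letters other than $j$ in a subword of length $R$ multiply the sup-norm of a vector with zero group means by at most $A\theta^R$. The constants are uniform in $\eta$ and in the factors $\beta_l\in(1/3,2/3)$.

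The letter $j$ adds $\eta z_i$ to $\phi_i$ for $i\in S_j$, and $0\le z_i\le1/\pi_{ji}$ for these users. Summing a geometric series gives $\|\psi\|_\infty\le A\eta$ after the next step. This is at most $\mu/8$ for small $\eta$.

Only the letter $j$ changes $Z$. Let $\tilde z_\nu\ge0$ be the $w$-weighted mean of $z$ on $I_\nu\cap S_j$. This letter increases the value $\Phi_\nu$ of $\Phi$ on $I_\nu$ by an amount between $\eta\mu\tilde z_\nu$ and $\eta\tilde z_\nu$. Since $\langle\pi_j,z\rangle=1$, it increases $\tau_j(\Phi)$ by at least $\eta\mu$. Also $\tilde z_\nu\le Z_\nu+\mu/4$. So the new value of $Z_\nu$ is at least
$$
Z_\nu+\eta\mu-\eta(Z_\nu+\mu/4)\ge3\mu/4 .
$$
This proves \eqref{boot}.
\end{pf}

We transfer this bound to other parameters with the sublevel estimate of van der Corput type \citep{carbery}. It says that if a smooth real function satisfies $|h^{(r)}|\ge a>0$ on an interval, where $r\ge1$, then the subset on which $|h|\le\delta$ has length at most $A_r(\delta/a)^{1/r}$. The constant $A_r$ depends only on $r$.

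\begin{cor}\label{cor_sub}
For every $K$ and $p_0\in P$ there are a neighborhood $V\subset P$ of $p_0$ and $A,\kappa>0$ such that
$$
\operatorname{vol}\{p\in V:|f_\sigma^{jk}(p)|\le\delta\}\le A\delta^\kappa
$$
for all $\delta>0$, all $j\ne k$ and all $K$-regular $\sigma$.
\end{cor}

\begin{pf}
Fix $j,k$. The union of the balls of Lemma~\ref{lem_contr} is a connected complex neighborhood of $P$. On it the functions $f_\sigma^{jk}$ are holomorphic and locally uniformly bounded. By Montel's theorem, their closure under locally uniform convergence is compact.

Every $f$ in this closure is real on $P$ and satisfies $|f(p^*)|\ge1$. So its Taylor series at $p_0$ is nonzero, and $\partial_u^rf(p_0)\ne0$ for some real direction $u$ and some $r\ge0$. By Cauchy's estimates, $|\partial_u^r\tilde f|$ is bounded away from zero on a fixed real ball around $p_0$, uniformly over all $\tilde f$ close to $f$.

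If $r\ge1$, the sublevel estimate along lines parallel to $u$ and Fubini's theorem give the claim for these $\tilde f$. If $r=0$, their sublevel sets in the ball are empty for small $\delta$. A finite subcover completes the proof.
\end{pf}

\subsection{Counting the words}\label{sec_count}

\begin{lem}\label{lem_ties}
For generic $p$, an infinite $K$-regular run has only finitely many ties.
\end{lem}

\begin{pf}
Otherwise there are $j\ne k$ and infinitely many prefixes $\sigma$ of its word for which $\phi=\phi^0$ solves
\begin{equation}\label{tie}
\langle\pi_j-\pi_k,M_\sigma\phi\rangle+f^{jk}_\sigma(p)=0 .
\end{equation}
This is a consistent linear system in $n$ unknowns with coefficients in the field $\F(p)$. Hence it has a solution in $\F(p)^n$.

Take $p^*$ from Lemma~\ref{lem_trans}. Both points are generic, so $p\mapsto p^*$ defines an isomorphism $\F(p)\to\F(p^*)$. The coefficients in \eqref{tie} are rational functions of the parameter over $\F$. Therefore the same system has a solution at $p^*$. For that solution the first term of \eqref{tie} tends to zero as $|\sigma|\to\infty$, by Lemma~\ref{lem_contr}. The second has modulus at least one, a contradiction.
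\end{pf}

For $V\subset P$, let $\mathcal W_N(V)$ be the set of words of $K$-regular runs of length $N$ with parameters in $V$.

\begin{lem}\label{lem_count}
For every $K$, every generic $p_0$ and every $\varepsilon>0$ there are $A$ and a neighborhood $V$ of $p_0$ such that $|\mathcal W_N(V)|\le Ae^{\varepsilon N}$ for all $N$.
\end{lem}

\begin{pf}
All runs in this proof are $K$-regular. Choose $\delta>0$ with $m^{2\delta}\le e^\varepsilon$.

1) There is $R_0$ such that every run of length $R_0$ at $p_0$ has a nonempty initial segment in which the proportion of ties is at most $\delta$. If not, take violating runs of growing length. Pass to a subsequence along which the initial points, the letters and the sets of minimizing links converge. Ties survive in the limit. We get an infinite run with more than $\delta R$ ties in its first $R$ steps for every $R$, contrary to Lemma~\ref{lem_ties}.

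Cutting off such segments one after another shows that a run of length $R$ has at most $\delta R+R_0$ ties. Fix an integer $R\ge R_0/\delta$. Runs with the same initial phase in $E$ branch only at ties. So at $p_0$ they have at most $m^{2\delta R}\le e^{\varepsilon R}$ words of length $R$.

2) There are $r>0$ and a neighborhood $V$ of $p_0$ with the following property: the runs with $p\in V$ and initial phase in any one ball of radius $r$ in $E$ have at most $e^{\varepsilon R}$ words of length $R$. If not, let $r\to0$ and shrink $V$ to $p_0$. Along a subsequence, one fixed set of more than $e^{\varepsilon R}$ words is realized, and the initial points converge. The limiting runs have parameter $p_0$ and a common initial phase in $E$, contrary to 1).

3) By Lemma~\ref{lem_contr} and Cauchy's estimates, the maps $p\mapsto F_\sigma(0)\in E$ are Lipschitz near $p_0$, uniformly in $\sigma$. Also $\|M_\sigma\phi^0\|\le A\theta^{|\sigma|}$. Shrink $V$ and take $N_0$ large. Then for $|\sigma|\ge N_0$, all runs with word $\sigma$ and $p\in V$ end in one ball of radius $r$. By 2),
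$$
|\mathcal W_{N+R}(V)|\le e^{\varepsilon R}|\mathcal W_N(V)|\quad\text{for }N\ge N_0,
$$
and the claim follows.
\end{pf}

\begin{lem}\label{lem_memory}
For almost every $p\in P$ and every $K$ there is $N\ge K$ with the following property. Whenever $N$ consecutive letters of a run form a $K$-regular word, that word determines the next letter.
\end{lem}

\begin{pf}
Fix $K$ and a generic $p_0$. Take $\theta$ from Lemma~\ref{lem_contr} and $\kappa$ from Corollary~\ref{cor_sub}. Choose $\varepsilon>0$ with $e^\varepsilon\theta^\kappa<1$. Let $V$ be a small open neighborhood of $p_0$ on which these two results and Lemma~\ref{lem_count} hold. There is $A_1$ such that every run with $p\in V$ and word $\sigma\in\mathcal W_N(V)$ satisfies
\begin{equation}\label{approx}
|\tau_j(\phi^N)-\tau_k(\phi^N)-f_\sigma^{jk}(p)|\le A_1\theta^N .
\end{equation}

Let $B_N$ be the set of $p\in V$ with $|f^{jk}_\sigma(p)|\le A_1\theta^N$ for some $\sigma\in\mathcal W_N(V)$ and some $j\ne k$. Then $\operatorname{vol}B_N\le A(e^\varepsilon\theta^\kappa)^N$. By the Borel--Cantelli lemma, almost every $p\in V$ lies outside $B_N$ for all large $N$. For such $p$ and $N$, \eqref{approx} shows that $\tau_j(\phi^N)-\tau_k(\phi^N)$ is nonzero and has the sign of $f_\sigma^{jk}(p)$. So $\sigma$ determines the minimizing link.

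Countably many such sets $V$ cover the generic points, and there are countably many $K$.
\end{pf}

\subsection{Convergence to cycles}

A \emph{cycle} of a connected subnetwork $L$ is an infinite run of $L$ with periodic states and word, in which every link of $L$ fires and there are no ties. We regard its trajectory as a periodic function $\xi:\R\to\R^{S_L}$.

Suppose that the word of a cycle is $\omega\omega\ldots$ and that $\omega$ takes time $T>0$. Then the initial phase solves
\begin{equation}\label{cycle}
F_\omega(\phi)=\phi+T\one .
\end{equation}
For any word $\omega$ that contains all links of $L$, Lemma~\ref{lem_contr} shows that $M_\omega$ has spectral radius less than one on the quotient space. So \eqref{cycle} has a solution $(\phi,T)$, which is unique up to adding a constant to $\phi$. Consequently $\omega$ determines the cycle. Moreover, $T$ and the coordinates of the states $y^s$ are linear forms in $(b_j)_{j\in L}$ with coefficients in $\F(q)$.

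\begin{thm}\label{th_main}
Consider any routing matrix and either family (A) or (B). For almost every $p\in P$ there are a finite set of cycles of subnetworks and constants $T_0,A,\gamma>0$ such that every infinite run of Algorithm~\ref{alg} has the following properties.

Let $L_1,\ldots,L_r$ be the connected components of the set of links that fire after time $T_0$. Then the sets $S_{L_\nu}$ partition the users. For each $\nu$ there are a cycle $\xi_\nu$ of $L_\nu$ in the finite set and a shift $\alpha_\nu$ such that, after time $T_0$, the links of $L_\nu$ fire in the periodic order of $\xi_\nu$, and for all $t\ge0$
\begin{equation}\label{conv}
\inf_{t'}\big\{|t-t'|+\|x^{(\nu)}(t)-\xi_\nu(t'+\alpha_\nu)\|_1\big\}\le Ae^{-\gamma t}.
\end{equation}
Here $x^{(\nu)}$ is the restriction of $x$ to $S_{L_\nu}$.
\end{thm}

The infimum over $t'$ accounts for the exponentially small mismatch between the jump times.

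\begin{pf}
1) We use induction on $m$. After discarding a null set, we may assume that $p$ is generic and that the theorem holds for all proper subnetworks. If the network is disconnected, a run restricts to a run on each component, and we are done. So let it be connected, and let $p$ also satisfy Lemma~\ref{lem_memory}.

2) \emph{There is $T_1$ such that a link that does not fire in a segment of a run lasting at least $T_1$ never fires again.}

Let the link be $l$, and let the segment start at time zero. If some user has no link other than $l$, then no such segment exists for $T_1>b_l/\min_iw_i$. This covers $m=1$.

Otherwise, deleting $l$ leaves a network with the same users. Suppose that $l$ first fires at time $t^*\ge T_1$. The steps before this firing form a run of the smaller network. Extend it to an infinite run $\tilde x$ of that network, so that $\tilde x(t)=x(t)$ for $t<t^*$. By induction, $\tilde x$ satisfies \eqref{conv} with cycles $\xi_1,\ldots,\xi_r$ of periods $T^{(1)},\ldots,T^{(r)}$. Let $H_\nu(t)$ be the load that $\xi_\nu(t)$ puts on $l$, and put
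$$
H=\sum_\nu\sup_tH_\nu(t).
$$
Each supremum is the load at one of the states $y^s$ of the cycle. So $H$ is a linear form over $\F(q)$ in the capacities other than $b_l$. Genericity gives $H\ne b_l$.

Suppose that $H<b_l$. By \eqref{conv}, $(C\tilde x(t))_l\le H+Ae^{-\gamma t}$. But this load tends to $b_l$ as $t\uparrow t^*$, which is impossible for large $T_1$.

Suppose that $H>b_l$. The periods are nonzero linear forms over $\F(q)$ in disjoint sets of capacities. By genericity, their reciprocals are linearly independent over $\mathbb Q$. By Kronecker's theorem, every forward orbit of the flow $t\mapsto(t+\alpha_\nu)_\nu$ on the torus $\prod_\nu\R/T^{(\nu)}\mathbb Z$ is dense. By compactness, the orbit visits any given nonempty open set with bounded gaps, uniformly in the shifts $\alpha_\nu$.

Each $H_\nu$ is arbitrarily close to its supremum on some open interval. Hence there are $\delta>0$ and a nonempty open box $O$ in the torus such that $\sum_\nu H_\nu(u_\nu)>b_l+\delta$ for all $u$ within distance $\delta$ of $O$. By \eqref{conv}, every sufficiently late visit to $O$ gives $(C\tilde x(t))_l>b_l$. For large $T_1$ such a visit occurs before $T_1$, contrary to $x(t)\in X$.

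There are finitely many links and tuples of cycles, so one $T_1$ serves all runs.

3) By \eqref{time}, choose $K$ so that any $K$ consecutive steps last at least $T_1$. Take $N$ from Lemma~\ref{lem_memory}, and consider the first $N^*=N+m^N$ letters of a run. They occupy a bounded time.

Suppose that they do not form a $K$-regular word. By 2), from step $N^*$ on the run is a run of a smaller network with the same users. The theorem then follows by induction, after enlarging $T_0$ and $A$.

Suppose that they do. For $s\ge N$ let $\sigma_s=j_{s-N+1}\ldots j_s$. There are $N\le s_0<s_1\le N^*$ with $\sigma_{s_0}=\sigma_{s_1}$. Assume that $\sigma_{s_0+u}=\sigma_{s_1+u}$ and that all $\sigma_s$ with $s\le s_1+u$ are $K$-regular. Lemma~\ref{lem_memory} gives $\sigma_{s_1+u+1}=\sigma_{s_0+u+1}$, and this word is $K$-regular because $s_0+u+1\le s_1+u$. By induction on $u$, the whole run is $K$-regular, and after step $s_0$ its word is $\omega\omega\ldots$ with $|\omega|\le m^N$. In particular, $\omega$ contains every link.

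4) It remains to prove convergence in this last case. Let $\hat\phi^{s_0}$ solve \eqref{cycle}, and put $\hat\phi^s=F_{j_s}(\hat\phi^{s-1})$ for $s>s_0$. At each step, $\phi^s-\hat\phi^s$ is multiplied by a stochastic matrix. The intervals spanned by its coordinates are therefore nested, and by Lemma~\ref{lem_contr} they shrink exponentially. After adding a constant to $\hat\phi^{s_0}$, we have $\|\phi^s-\hat\phi^s\|_\infty\le A\theta^s$. The constants are uniform, because there are finitely many choices of $s_0$ and $\omega$.

Put $\hat t_s=\tau_{j_s}(\hat\phi^{s-1})$ and $\hat x_i^s=w_i(\hat t_s-\hat\phi_i^s)$. Then
$$
|t_s-\hat t_s|+\|x^s-\hat x^s\|_1\le A\theta^s .
$$
The sequence $\hat x^s$ is periodic and is the limit of the runs $x^{s+u|\omega|}$ as $u\to\infty$. So it is a run. A tie in it would recur infinitely often, contrary to Lemma~\ref{lem_ties}. Thus it is a cycle, and it is one of finitely many.

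Two consecutive firings at the same time would make the first of them a tie, so $\hat t_s<\hat t_{s+1}$. Given $t\in[t_s,t_{s+1})$, choose $t'\in[\hat t_s,\hat t_{s+1})$ with $|t-t'|\le A\theta^s$. The two trajectories at these times differ by at most $A\theta^s$. Since $t\le(s+1)\max_jc_j$, this proves \eqref{conv}. The bounded initial interval is absorbed into $A$.
\end{pf}

\begin{cor}
For almost every $p$ in family (A) or (B), the long-run throughput $x^\infty=\lim_{T\to\infty}\frac1T\int_0^Tx(t)\,dt$ exists for every infinite run and takes finitely many values. If the factors are per-link and $\beta=\min_j\beta_j$, then each value satisfies
$$
\prod_{i=1}^n\big(x_i^\infty/x_i^*\big)^{w_i/W}\ge\frac{1+\beta}2 .
$$
\end{cor}

\begin{pf}
By \eqref{conv}, the bounded difference $x^{(\nu)}(t)-\xi_\nu(t+\alpha_\nu)$ is exponentially small outside exponentially short intervals around the jumps of the cycle. So $x^\infty$ consists of the means of the cycles. The inequality follows from \eqref{gap}.
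\end{pf}

\section{Examples}

Three small networks show that the exceptional set, the possibility of several cycles and the splitting into groups are all needed in Theorem~\ref{th_main}. In each of them all decrease factors equal $\beta$.

\emph{Aperiodic runs.} Let $S_1=\{1\}$ and $S_2=\{1,2\}$, with any $w$ and $\beta$. Put
$$
d=\phi_1-\phi_2,\quad d_*=\frac{c_2-c_1}{\pi_{22}},\quad \zeta=\frac{d-d_*}{(1-\beta)c_1}.
$$
If $\zeta<0$, link 1 fires and $\zeta\mapsto\zeta+1$. If $\zeta>0$, link 2 fires and $\zeta\mapsto\beta\zeta-d_*/c_1$. This is a contracted rotation, and we use the classical conjugacy for such maps \citep{laurent}. For an irrational $\rho>0$, put
$$
Y(u)=(1-\beta)\sum_{k\ge1}\beta^{k-1}\big(\lfloor u+k\rho\rfloor-\lfloor k\rho\rfloor\big),
$$
and choose $b_2$ so that
$$
d_*/c_1=(1-\beta)^2\sum_{k\ge1}\beta^{k-1}\lfloor k\rho\rfloor .
$$
The function $Y$ is strictly increasing, $Y(0)=0$ and $Y(u+1)=Y(u)+1$. For $0<u<1$ we also have $Y(u-\rho)=\beta Y(u)-d_*/c_1$.

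Start from $\zeta=Y(u)$ with $u\in(0,1)\setminus(\mathbb Z+\rho\mathbb Z)$. The corresponding point $x^0=(0,w_2d)$ is feasible, since $0<\pi_{22}d<c_2$. Link 1 adds $1$ to $u$, link 2 subtracts $\rho$, and $u$ stays in $(-\rho,1)\setminus\{0\}$. So the ratio of the numbers of firings tends to $\rho$, and the word is not eventually periodic. Different $\rho$ give different $b_2$. Hence there are uncountably many exceptional ratios $b_2/b_1$.

\emph{Several cycles.} Take three users with $w=\one$, links $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ of capacity $18$, and $\beta=1/2$. The states
$$
(10,8,7)\to(8,7,10)\to(7,10,8)\to(10,8,7),
$$
taken just before the firings, form a cycle. Exchanging users 1 and 2 gives a different cycle. Neither has ties, and the solution of \eqref{cycle} is continuous in the parameters. So both persist on an open set of parameters.

\emph{Several groups.} Take links $\{1\}$, $\{2\}$, $\{1,2\}$ with $b_3>b_1+b_2$. The network is connected, but link 3 never fires. The users have periods $(1-\beta)b_i/w_i$, which are incommensurable for almost all $b$.

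\section{Conclusion}

For almost all parameters in either family, synchronized AIMD on any network settles into finitely many periodic patterns, one for each group of interacting users. With per-link factors, its long-run utility loss per unit weight never exceeds that of a single link with the smallest factor. The firing frequencies give link prices that certify this bound.

Two questions remain open. First, Theorem~\ref{th_main} does not cover a prescribed choice of both weights and factors, such as equal weights together with exact halving. We do not know whether generic capacities alone suffice there. Second, the utility bound is explicit and dimension-free, while the number of cycles, their periods and the constants $T_0,A,\gamma$ depend on the network and its parameters. Our proof gives no explicit bounds on them.

\begin{thebibliography}{99}

\bibitem[Altman et~al.(2005)]{altman}
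E.~Altman, K.~Avrachenkov, and C.~Barakat. A stochastic model of TCP/IP with stationary random losses. \emph{IEEE/ACM Trans. Networking}, 13, 2005.

\bibitem[Baccelli and Hong(2005)]{baccelli}
F.~Baccelli and D.~Hong. Interaction of TCP flows as billiards. \emph{IEEE/ACM Trans. Networking}, 13, 2005.

\bibitem[Bayandina et~al.(2018)]{bayandina}
A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. In \emph{Large-Scale and Distributed Optimization}. Springer, 2018.

\bibitem[Bruin and Deane(2009)]{bruin}
H.~Bruin and J.H.B.~Deane. Piecewise contractions are asymptotically periodic. \emph{Proc. Amer. Math. Soc.}, 137, 2009.

\bibitem[Carbery et~al.(1999)]{carbery}
A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12, 1999.

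\bibitem[Chazelle(2018)]{chazelle}
B.~Chazelle. Toward a theory of Markov influence systems and their renormalization. In \emph{Proc. ITCS}, 2018. arXiv:1802.01208.

\bibitem[Chiu and Jain(1989)]{chiu}
D.-M.~Chiu and R.~Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. \emph{Computer Networks and ISDN Systems}, 17, 1989.

\bibitem[Criado et~al.(2021)]{criado}
F.~Criado, D.~Mart\'inez-Rubio, and S.~Pokutta. Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678, 2021.

\bibitem[Edmonds(2012)]{edmonds}
J.~Edmonds. On the competitiveness of AIMD-TCP within a general network. \emph{Theoretical Computer Science}, 2012.

\bibitem[Ivanova et~al.(2019)]{ivanova}
A.~Ivanova, F.~Stonyakin, D.~Pasechnyuk, E.~Vorontsova, and A.~Gasnikov. Adaptive mirror descent for the network utility maximization problem. arXiv preprint, 2019.

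\bibitem[Kellett et~al.(2007)]{kellett}
C.M.~Kellett, R.H.~Middleton, and R.N.~Shorten. On AIMD congestion control in multiple bottleneck networks. \emph{IEEE Communications Letters}, 11(7), 2007.

\bibitem[Kelly et~al.(1998)]{kelly}
F.P.~Kelly, A.K.~Maulloo, and D.K.H.~Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.}, 49, 1998.

\bibitem[Kruglikov and Rypdal(2006)]{kruglikov}
B.~Kruglikov and M.~Rypdal. A piece-wise affine contracting map with positive entropy. \emph{Discrete Contin. Dyn. Syst.}, 16, 2006.

\bibitem[Laurent and Nogueira(2018)]{laurent}
M.~Laurent and A.~Nogueira. Rotation number of contracted rotations. \emph{J. Modern Dynamics}, 12, 2018.

\bibitem[Nogueira et~al.(2014)]{nogueira}
A.~Nogueira, B.~Pires, and R.A.~Rosales. Asymptotically periodic piecewise contractions of the interval. \emph{Nonlinearity}, 27, 2014.

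\bibitem[Polyak(1967)]{polyak}
B.T.~Polyak. A general method of solving extremum problems. \emph{Soviet Math. Doklady}, 8, 1967.

\bibitem[Shorten et~al.(2006)]{shorten}
R.~Shorten, F.~Wirth, and D.~Leith. A positive systems model of TCP-like congestion control: asymptotic results. \emph{IEEE/ACM Trans. Networking}, 14, 2006.

\bibitem[Vojnovi\'c et~al.(2000)]{vojnovic}
M.~Vojnovi\'c, J.-Y.~Le~Boudec, and C.~Boutremans. Global fairness of additive-increase and multiplicative-decrease with heterogeneous round-trip times. In \emph{Proc. IEEE INFOCOM}, 2000.

\end{thebibliography}

\end{document}
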